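# The Approximation Threshold of 3D-Printing Backup Planning

Claude

*Autonomous unpublished manuscript*

**Abstract. Problem definition:** He, Gupta and Vyas model a firm that protects each supplier with either a dedicated backup or shared 3D-printing (3DP) capacity. They give a scalable heuristic and an exact test of whether a limited 3DP pilot pays off. We determine how far such results can be taken in polynomial time.

**Methodology/results:** Suppose uncertainty is given by a list of scenarios, and fix an efficiently computable convex capacity cost $C$ that vanishes exactly at zero. Unless P = NP, the approximation threshold for expected cost is exactly $1/(1-a(C))$, where an explicit integral condition defines $a(C)$. The threshold is $e/(e-1)$ for linear cost and $2$ for quadratic cost. For every $0<\alpha<a(C)$, it is NP-hard to tell whether 3DP saves nothing or at least a fraction $\alpha$ of cost. If stock-out costs may grow polynomially with the number of suppliers, this holds even for $t$-wise independent failures, for any fixed $t$. In contrast, mutually independent suppliers admit a quasi-polynomial-time approximation scheme whenever $a(C)<1$.

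**Managerial implications:** With linear capacity cost, savings above $1/e\approx36.8\%$ can be detected efficiently. Smaller savings can be computationally hidden, even when failures are uncorrelated.

**Key words:** 3D-printing, flexible backup, hardness of approximation, limited independence

## 1. Introduction

A firm that shares one backup resource among many suppliers pays for capacity once, but those suppliers compete for it whenever they fail together. Deciding which of them should share is therefore a combinatorial problem. He, Gupta and Vyas (hereafter HGV) formulate it for 3DP, jointly with the choice of capacity and primary orders.

HGV report that their exact method scales poorly. They develop a supermodular heuristic that performs well in a case study, but has no guarantee on the true cost. They also characterize when printing helps products that would otherwise go unprotected. That test excludes savings from cancelling dedicated backups.

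Two questions follow. How close to optimal can a scalable method be guaranteed to come? And can one efficiently test whether 3DP helps when dedicated backups may be cancelled?

A single number, determined by the capacity cost $C$, answers both:

$$
a(C)=\min\Big\{a\in(0,1]:\ \int_a^1 C(K/\theta)\,d\theta\le C(K)\ \text{ for all }K>0\Big\}. \tag{1}
$$

Write $\rho(C)=1/(1-a(C))$, with $\rho(C)=\infty$ if $a(C)=1$. Under the assumptions of Section 2, our contributions are these:

- In Section 3, we give a polynomial-time $(\rho(C)+\varepsilon)$-approximation whenever $\rho(C)$ is finite. We also show that minimizing HGV's supermodular surrogate can lose an exponential factor.
- In Section 4, we prove our main result, a matching lower bound for every $C$. For $0<\alpha<a(C)$, it is NP-hard to distinguish zero savings from savings of a fraction $\alpha$. This holds with bounded stock-out costs. It also holds with $t$-wise independent failures and polynomially bounded stock-out costs.
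- In Section 5, we give a quasi-polynomial-time approximation scheme for mutually independent suppliers when $\rho(C)$ is finite.

### 1.1. Additional Related Literature

Our upper bound adapts a known technique. Bienstock et al. (1993) used threshold rounding for prize-collecting problems, and the random threshold is due to Goemans (see Goemans 2009). Geunes et al. (2011) develop this approach for supply chain planning with market choice.

The ratio $e/(e-1)$ appears in preemptive scheduling with rejection (Hoogeveen et al. 2003) and in single-machine vector scheduling with rejection (Li and Cui 2018). Those papers prove APX-hardness and NP-hardness, respectively. The second problem is the closest relative of ours. We know of no earlier matching lower bound for it, and Corollary 2 supplies one. Davies et al. (2025) study different trade-offs, between makespan and the number of rejected jobs.

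Our reduction starts from a hypergraph coloring theorem of Guruswami and Lee (2018). Sandeep (2021) used hypergraph coloring to prove hardness of multidimensional packing. Turning a linear programming gap into hardness is also a familiar idea, developed for strict constraint satisfaction by Kumar et al. (2011) through Unique Games. Our contribution is a layered construction, calibrated to $C$, that reaches the exact threshold and leaves no savings in the negative case.

Limited independence is known to leave much freedom in rare events (Benjamini et al. 2012). Our scheme for mutual independence combines two standard devices: dynamic programming over rounded distributions (see Li and Yuan 2013) and merging along a balanced tree.

## 2. Model Setup

We use HGV's model. Product $j\in\mathcal N=\{1,\dots,n\}$ has random demand $D_j\ge0$, and its supplier has random yield $s_j\in[0,1]$. The unit costs of primary supply, dedicated backup, printing, stock-outs and holding are $c_j$, $c_j^{\rm DB}$, $c_j^{\rm 3DP}$, $v_j$ and $h_j$.

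A dedicated backup has fixed cost $C_j^{\rm DB}$ and unlimited capacity. Its total cost is

$$
d_j=C_j^{\rm DB}+\min_{q\ge0}\mathbb E\big[c_jqs_j+c_j^{\rm DB}(D_j-qs_j)^++h_j(qs_j-D_j)^+\big].
$$

For an order $q$, a scenario-dependent printed quantity $z$, and a fraction $x$ of demand, let

$$
g_j(x,q,z)=\mathbb E\big[c_jqs_j+c_j^{\rm 3DP}z+v_j(xD_j-qs_j-z)^++h_j(qs_j+z-xD_j)^+\big].
$$

If the products in $\mathcal A$ share capacity $K$, their operating cost is

$$
U(\mathcal A,K)=\min\Big\{\sum_{j\in\mathcal A}g_j(1,q_j,z_j):\ q,z\ge0,\ \sum_{j\in\mathcal A}z_j\le K\text{ in every scenario}\Big\}.
$$

The firm solves

$$
{\rm OPT}=\min_{\mathcal A\subseteq\mathcal N,\ K\ge0}F(\mathcal A,K),\qquad F(\mathcal A,K)=C(K)+\sum_{j\notin\mathcal A}d_j+U(\mathcal A,K). \tag{2}
$$

Let $U_j^0=U(\{j\},0)$ be the cost of leaving $j$ unprotected. The best cost without 3DP is ${\rm OPT}_0=\sum_j\min\{d_j,U_j^0\}$, which is computable in polynomial time.

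**ASSUMPTION 1 (Costs).** *For each $j$, $0\le c_j<c_j^{\rm DB}<c_j^{\rm 3DP}<v_j$ and $h_j,C_j^{\rm DB}\ge0$. The function $C:[0,\infty)\to[0,\infty)$ is convex, with $C(0)=0$ and $C(K)>0$ for $K>0$. It can be evaluated to any fixed relative accuracy in polynomial time.*

Assumption 1 is in force throughout. It makes $C$ continuous and strictly increasing. The function $C$ is fixed, and all other data are rational inputs. Except in Section 5, the joint distribution of demands and yields is an explicit list of scenarios and probabilities.

**LEMMA 1 (Values of the Threshold).** *The minimum in (1) exists, and:*

*(i) $a(C)\ge1/e$, with equality if $C$ is linear.*

*(ii) If $C(K)=cK^p$ with $p>1$, then $a(C)=p^{-1/(p-1)}$.*

*(iii) $a(C)<1$ if and only if some constant $M$ satisfies $C(2K)\le MC(K)$ for all $K$.*

| Capacity cost | Savings threshold $a(C)$ | Approximation threshold $\rho(C)$ |
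|---|---|---|
| $cK$ | $1/e$ | $1.581\ldots$ |
| $cK^{3/2}$ | $4/9$ | $1.8$ |
| $cK^2$ | $1/2$ | $2$ |
| $cK^3$ | $1/\sqrt3$ | $2.366\ldots$ |

## 3. Guarantees for Scalable Methods

### 3.1. The Supermodular Surrogate

For each $K$ on a grid, HGV select $\mathcal A$ by local search on

$$
\Gamma_K(\mathcal A)=\sum_{j\notin\mathcal A}d_j+\sum_{j\in\mathcal A}U_j^0-K\,\mathbb E\Big[\max_{j\in\mathcal A}(v_j-c_j^{\rm 3DP})\,\mathbb I\{D_j>\bar q_j^0s_j\}\Big],
$$

where $\bar q_j^0$ is the optimal unprotected order. The factor $1/3$ that they cite applies to a shifted, maximization form of this surrogate. It does not carry over to Problem (2).

**PROPOSITION 1 (Exponential Loss).** *For $C(K)=K$ and each $n$, there is an instance with $n$ independent, identical suppliers such that*

$$F(\mathcal A,K)\ge \frac{2^{n-3}}{n}\,{\rm OPT}$$

*for every $K\ge0$ and every $\mathcal A$ that minimizes $\Gamma_K$, either globally or with respect to single additions and deletions.*

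### 3.2. Threshold Rounding

Letting the firm assign a fraction $x_j$ of each product to 3DP gives a linear program:

$$
R(K)=\min\Big\{\sum_j\big[d_j(1-x_j)+g_j(x_j,q_j,z_j)\big]:\ x\in[0,1]^n,\ q,z\ge0,\ \sum_jz_j\le K\text{ in every scenario}\Big\}. \tag{3}
$$

**Algorithm 1.**

1. For each $K$ in the geometric grid of Lemma 2 (Appendix A.1), solve (3).
2. For each positive $\theta\in\{x_1,\dots,x_n,1\}$, form the plan with $\mathcal A_\theta=\{j:x_j\ge\theta\}$ and capacity $K/\theta$.
3. Return the cheapest among these plans and the best plan without 3DP.

**THEOREM 1 (Upper Bound).** *Suppose $a(C)<1$ and fix $\varepsilon>0$. Algorithm 1 finds, in polynomial time, a plan of cost at most $(\rho(C)+\varepsilon)\,{\rm OPT}$. If $C$ is linear with rational slope, the ratio $e/(e-1)$ is attainable without $\varepsilon$.*

## 4. A Matching Lower Bound

Random variables are *$t$-wise independent* if every $t$ of them are mutually independent.

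**THEOREM 2 (Hardness of Detecting Savings).** *Fix $0<\alpha<a(C)$. Among instances with ${\rm OPT}_0>0$, it is NP-hard to distinguish*

$$
{\rm OPT}\le(1-\alpha)\,{\rm OPT}_0\qquad\text{from}\qquad{\rm OPT}={\rm OPT}_0 .
$$

*This holds when demands are deterministic, yields lie in $\{0,1\}$, all products have the same unit costs with $c_j=0$, and at most a constant number of suppliers fail together. One may additionally impose either one of the following:*

*(a) For any fixed $t\ge1$, the yields are identically distributed and $t$-wise independent, and the stock-out cost is polynomially bounded in $n$.*

*(b) The stock-out cost is bounded by a constant.*

*The constants and the polynomial depend only on $C$, $\alpha$ and $t$.*

The normalization $c_j=0$ is the one HGV use in their case study.

To see the idea, imagine one supplier of size $\kappa/\theta$ for each $\theta\in[\alpha,1]$, with only one failing at a time. Set the fixed costs so that admitting larger suppliers to the printer saves exactly what the extra capacity costs. Then 3DP is worthless. A firm that could print just a fraction $\theta$ of each product, however, would need only capacity $\kappa$ and would save substantially. We replace each supplier by a hypergraph of small suppliers. A balanced coloring lets the firm split off such a fraction. In the negative case, every non-negligible fraction needs as much capacity as the whole.

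**COROLLARY 1 (Exact Thresholds).** *Unless P = NP, the infimum of the constant approximation ratios achievable in polynomial time for Problem (2) is $\rho(C)$. No constant ratio is achievable if $\rho(C)=\infty$. The two cases in Theorem 2 can be distinguished in polynomial time for every fixed $\alpha\in(a(C),1)$.*

Theorem 2 limits three possible improvements of HGV's results, assuming P ≠ NP.

- **Extending the pilot test.** Their Theorem 6 has no efficiently checkable extension to the full problem.
- **Tightening the surrogate.** In our instances, $q_j=D_j$ is optimal for every $\mathcal A$ and $K$. Hence $U(\cdot,K)$ is exactly supermodular, by their Proposition 2. Endogenous orders can destroy supermodularity, but they do not change the approximation threshold.
- **Exploiting small capacity.** In our instances, the optimal capacity is an $O(1/n)$ fraction of total demand.

The construction also settles a scheduling problem. In single-machine vector scheduling with rejection, each job has a nonnegative load vector and a penalty. One minimizes the largest coordinate of the total accepted load plus the penalties of rejected jobs.

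**COROLLARY 2 (Vector Scheduling with Rejection).** *When the dimension is part of the input, this problem is NP-hard to approximate within any constant below $e/(e-1)$.*

## 5. Mutually Independent Suppliers

HGV identify independent or uncorrelated failures as favorable to 3DP. Computationally, these two conditions are far apart.

**THEOREM 3 (Approximation Scheme).** *Suppose $a(C)<1$, $n\ge2$, and the pairs $(D_j,s_j)$ are mutually independent, each given by its own finite distribution. For every fixed $\varepsilon>0$, a plan of cost at most $(1+\varepsilon)\,{\rm OPT}$ can be found in time $|I|^{O(\log^2n)}$, where $|I|$ is the input length.*

The theorem allows arbitrary margins and failure probabilities, and it optimizes the primary orders. Thus, when $a(C)<1$, Theorem 2(a) cannot be extended to mutual independence, for any $\alpha>0$, unless NP has quasi-polynomial-time algorithms. The scheme is meant to locate the source of hardness and is too slow for practical use.

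## 6. Conclusion

For scenario-based inputs, the shape of the capacity cost determines both the best approximation guarantee and the smallest savings that can be detected efficiently. These are worst-case limits, and they are compatible with the good performance HGV observe on their data.

Two questions remain open. Does mutual independence allow a polynomial-time approximation scheme? Can restrictions (a) and (b) of Theorem 2 be imposed together for $t\ge2$?

## Appendix A: Omitted Proofs

### A.1. Background Results

A *weighted hypergraph* $(V,E,\mu)$ has positive rational weights on its vertices and on its edges, each summing to one. We use the following consequence of Guruswami and Lee (2018, Theorem 1.1), obtained by setting their parameter $Q$ equal to $k$.

**THEOREM 4 (Guruswami and Lee).** *For every integer $k\ge2$ and $\eta\in(0,1)$, there is $\beta\in(0,1]$ such that the following cases are NP-hard to distinguish for a weighted $k^2$-uniform hypergraph.*

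- *Yes: Some $k$-coloring of $V$ gives every edge at least $k-1$ vertices of each color.*
- *No: Every vertex set of weight at least $\eta$ contains edges of total weight at least $\beta$.*

It matters below that the edge size does not depend on $\eta$. Write $r_j=v_j-c_j^{\rm 3DP}$ for the printing margin.

**LEMMA 2 (Capacity Grid).** *Suppose $C(2K)\le MC(K)$ for all $K$, and fix a rational $\delta\in(0,1]$.*

*(i) $C((1+\delta)K)\le(1+M\delta)C(K)$ for all $K$.*

*(ii) One can list in polynomial time a set $\mathcal K$ of positive rationals with the following property. Either ${\rm OPT}_0\le(1+\delta){\rm OPT}$, or some optimal capacity $K^*$ and some $K\in\mathcal K$ satisfy $K^*\le K\le(1+\delta)K^*$.*

*Proof.* Convexity gives $C((1+\delta)K)\le(1-\delta)C(K)+\delta C(2K)$, which proves (i).

For (ii), assume ${\rm OPT}_0>0$. Let $r=\max_jr_j$ and $\underline K=\delta\,{\rm OPT}_0/(2r)$. Cancelling all printing costs at most $r$ per unit, so ${\rm OPT}_0\le{\rm OPT}+rK^*$. If $K^*\le\underline K$, then ${\rm OPT}_0\le{\rm OPT}/(1-\delta/2)\le(1+\delta){\rm OPT}$.

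Capacity above $\overline K=\sum_j\max D_j$ is useless. It therefore suffices to list $\underline K(1+\delta)^i$ for $i=0,1,\dots$, through the first value exceeding $\overline K$. Both endpoints have polynomial bit length, so the list has polynomial size. $\square$

**LEMMA 3 (Planting Scenarios under Limited Independence).** *Fix $t\ge1$. Let $\mathcal E$ be a family of $m\ge1$ subsets of $\mathcal N$, each with more than $t$ elements, and let $\pi=1/(5n)$. One can compute in polynomial time the law of a random set $\mathcal X$ such that:*

- *$\mathcal X$ equals each member of $\mathcal E$ with probability $\pi^t/(2m)$, and otherwise $|\mathcal X|\le t$;*
- *the events $\{j\in\mathcal X\}$ have probability $\pi$ and are $t$-wise independent.*

*Proof.* For $|S|\le t$, define

$$
y(S)=\pi^{|S|}-\frac{\pi^t}{2m}\,\big|\{f\in\mathcal E:S\subseteq f\}\big|,\qquad
w(S)=\sum_{S'\supseteq S,\ |S'|\le t}(-1)^{|S'\setminus S|}\,y(S').
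$$

Since $\pi^{|S|}/2\le y(S)\le\pi^{|S|}$, we have

$$w(S)\ge\pi^{|S|}\Big(\frac12-\sum_{i\ge1}(n\pi)^i\Big)=\frac{\pi^{|S|}}4>0.$$

Give mass $w(S)$ to each such $S$, and mass $\pi^t/(2m)$ to each member of $\mathcal E$. Möbius inversion yields $\sum_{S'\supseteq S,\,|S'|\le t}w(S')=y(S)$. The sets containing $S$ therefore have total mass $\pi^{|S|}$.

For $S=\emptyset$, this says that the masses form a probability distribution. For the other sets, it says that $\mathbb P(S\subseteq\mathcal X)=\pi^{|S|}$, which is $t$-wise independence. $\square$

### A.2. Proofs from Section 2

*Proof of Lemma 1.* Convexity gives $C(K/\theta)\ge C(K)/\theta$, so the integral in (1) is at least $C(K)\ln(1/a)$, with equality for linear $C$. The admissible values of $a$ thus form a closed subset of $[1/e,1]$ that contains $1$. This proves existence and (i).

For (ii), the condition in (1) reads $(a^{1-p}-1)/(p-1)\le1$, that is, $a\ge p^{-1/(p-1)}$.

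For (iii), suppose $C(2K)\le MC(K)$ for all $K$. Convexity forces $M\ge2$. With $a=1-1/M\ge1/2$, the integral is at most $C(2K)/M\le C(K)$.

Conversely, suppose $a=a(C)<1$ and let $b=(1+a)/2$. Restricting the integral to $[a,b]$ gives $C(K/b)\le C(K)/(b-a)$ for all $K$. Iterating a fixed number of times bounds $C(2K)/C(K)$. $\square$

### A.3. Proofs from Section 3

*Proof of Proposition 1.* Let $D_j=1$, and let the $s_j$ be independent and uniform on $\{0,1\}$. Set

$$c_j=0,\quad c_j^{\rm DB}=h_j=1,\quad c_j^{\rm 3DP}=2,\quad v_j=2^{n+2},\quad C_j^{\rm DB}=2^n-\tfrac12 .$$

Then $d_j=2^n$, $\bar q_j^0=1$ and $U_j^0=2^{n+1}$. Hence

$$
\Gamma_K(\mathcal N)-\Gamma_K(\mathcal N\setminus\{j\})=2^n-K(2^{n+2}-2)2^{-n}.
$$

If $K\le2^{n-2}$, this is positive. A local minimizer then omits some product and pays at least $2^n$. If $K>2^{n-2}$, capacity alone costs more than $2^{n-2}$. Meanwhile, ${\rm OPT}\le F(\mathcal N,n)\le2n$. $\square$

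*Proof of Theorem 1.* Write $a=a(C)$ and $\rho=\rho(C)$. Fix $K$ and an optimal solution of (3), and abbreviate $g_j=g_j(x_j,q_j,z_j)\ge0$.

For $j\in\mathcal A_\theta$, order $q_j/x_j$ and print $z_j/x_j$. This uses at most $K/\theta$ capacity in each scenario. The function $g_j(\cdot,\cdot,\cdot)$ is positively homogeneous, so

$$
F(\mathcal A_\theta,K/\theta)\le C(K/\theta)+\sum_{j:\,x_j<\theta}d_j+\sum_{j:\,x_j\ge\theta}\frac{g_j}{x_j}. \tag{4}
$$

Draw $\theta$ uniformly from $[a,1]$. Then

$$
\mathbb E\,C(K/\theta)\le\rho\,C(K),\qquad \mathbb P(\theta>x_j)\le\rho(1-x_j),\qquad \mathbb P(\theta\le x_j)=\frac{(x_j-a)^+}{1-a}\le x_j,
$$

where the first inequality is (1). Some $\theta$ therefore makes the right side of (4) at most $\rho\,[C(K)+R(K)]$. Raising $\theta$ to the nearest member of $\{x_1,\dots,x_n,1\}$ preserves $\mathcal A_\theta$ and does not increase that side. Algorithm 1 thus examines a plan meeting this bound.

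Every plan gives a feasible solution of (3), and $R$ is nonincreasing. By Lemma 2, either the plan without 3DP costs at most $(1+\delta){\rm OPT}$, or some grid point satisfies

$$C(K)+R(K)\le(1+M\delta)C(K^*)+R(K^*)\le(1+M\delta)\,{\rm OPT}.$$

Candidates are compared by solving a linear program for $U$ and evaluating $C$ to relative accuracy $\delta$. Taking $\delta$ small proves the first claim.

For linear $C$, make $K$ a variable in (3) and add $C(K)$ to the objective. The optimal value is at most ${\rm OPT}$, and the same rounding applies. $\square$

### A.4. Proofs from Section 4

*Proof of Theorem 2.* By increasing $\alpha$ slightly, we may assume that it is rational. For part (b), set $t=1$.

**Step 1: Constants.** Since $\alpha<a(C)$, continuity provides a rational $\kappa>0$ with

$$\int_\alpha^1C(\kappa/\theta)\,d\theta>C(\kappa).$$

Take an integer $k>t$ such that $\ell=\alpha k$ is an integer. For $i=\ell,\dots,k$, set

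$$
b_i=k^2-(k-i)(k-1)=ik+k-i,\qquad \kappa_i=\kappa k^2/b_i .
$$

Then $k\le b_\ell<\dots<b_k=k^2$, and $b_i/k^2\in[\alpha,1]$ lies within $1/k$ of $i/k$. Hence $\frac1k\sum_{i=\ell+1}^kC(\kappa_i)$ converges to the integral above as $k\to\infty$. Fix $k$ so large that this sum exceeds $C(\kappa)$.

The values $C(\kappa_i)$ are positive and strictly decreasing in $i$. Choose rationals $T_\ell>\dots>T_k>0$ just below them, so that $\frac1k\sum_{i=\ell+1}^kT_i>C(\kappa)$. Put $T_{k+1}=0$ and $W=T_\ell$.

Next choose a rational $\gamma\in(0,\kappa/(2k^2)]$ with $C(\kappa_i-\gamma)>T_i$ for $\ell\le i\le k$. Finally, choose a rational $\sigma\in(0,W)$ so small that

$$
C(\kappa_i-\gamma)\ge T_i+\sigma\quad(\ell\le i\le k),\qquad C(\gamma)\ge\sigma,\qquad \frac1k\sum_{i=\ell+1}^kT_i\ge C(\kappa)+\sigma. \tag{5}
$$

All these numbers depend only on $C$, $\alpha$ and $t$. Apply Theorem 4 with this $k$ and $\eta=\sigma/W$.

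**Step 2: Suppliers and failures.** Given $(V,E,\mu)$, let $\mathcal N=\{\ell,\dots,k\}\times V$. We call $\{i\}\times V$ *layer $i$*. Its *edges* are the sets $\{i\}\times f$ with $f\in E$. Every product in layer $i$ has demand $\kappa/b_i$, so an edge of that layer has total demand $\kappa_i$.

Call layer $i$ *heavy* for $\mathcal A$ if $\mu(\{u:(i,u)\in\mathcal A\})\ge\eta$.

Suppliers in a random set $\mathcal X$ have yield zero, and the others have yield one. We need a rational $\tau>0$ and a law with three properties:

- **(P1)** $\mathcal X$ is always an edge of some layer or a set of at most $t$ suppliers.
- **(P2)** Supplier $(i,u)$ fails with probability at least $\tau\mu(u)$.
- **(P3)** In the No case, if layer $i$ is heavy for $\mathcal A$, then with probability at least $\tau$ the set $\mathcal X$ is an edge of layer $i$ contained in $\mathcal A$.

For part (a), apply Lemma 3 to the family of all $m$ edges of all layers, and take $\tau=\pi^t/(2m)$. Properties (P1) and (P2) are immediate. Property (P3) holds because $\mathcal A$ contains an edge of each heavy layer. Since $m\le n^{k^2}$, the number $1/\tau$ is polynomially bounded in $n$.

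For part (b), choose a layer uniformly. Within it, let either a $\mu$-random vertex or a $\mu$-random edge fail, with probability $1/2$ each. There are at most $k$ layers, so the three properties hold for any fixed positive rational $\tau\le\beta/(2k)$.

**Step 3: Costs.** Give product $j=(i,u)$ the total dedicated cost

$$d_j=(T_i-T_{i+1})\,\mu(u).$$

These costs sum to $W$. The common unit costs are

$$
c=0,\quad h=1,\quad c^{\rm 3DP}=\frac\sigma\kappa,\quad v=c^{\rm 3DP}+\frac W{\tau\gamma},\quad c^{\rm DB}=\frac12\min\Big\{c^{\rm 3DP},\ \min_j\frac{d_j}{D_j}\Big\}.
$$

Ordering $q_j=D_j$ is always optimal. It incurs no cost and needs no capacity when the supplier delivers, and the order is irrelevant when the supplier fails. The prescribed $d_j$ is therefore realized by the fixed cost

$$C_j^{\rm DB}=d_j-c^{\rm DB}D_j\,\mathbb P(j\in\mathcal X)>0.$$

Assumption 1 holds, and the construction takes polynomial time.

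In both the Yes and No cases,

$$
F(\mathcal A,K)\ge W\qquad\text{for all }\mathcal A\text{ and all }K\le\gamma. \tag{6}
$$

Indeed, $D_j\ge\kappa/k^2\ge2\gamma$. So whenever a supplier $j=(i,u)\in\mathcal A$ fails, at least $\gamma$ units of its demand go unmet. By (P2), its expected stock-out cost is at least $v\gamma\tau\mu(u)\ge W\mu(u)\ge d_j$. Summing over products proves (6). Since $F(\emptyset,0)=W$, it follows that ${\rm OPT}_0=W$.

**Step 4: The Yes case.** Fix the coloring. In layer $i$, put into $\mathcal A$ the $i$ color classes of largest weight. Their total weight is at least $i/k$.

Each of the other $k-i$ colors occurs at least $k-1$ times in every edge. An edge of layer $i$ thus has at most $b_i$ members of $\mathcal A$, whose total demand is at most $\kappa$. A set of at most $t$ suppliers has demand at most $t\kappa/b_\ell\le\kappa$.

By (P1), capacity $\kappa$ covers every shortfall in $\mathcal A$, at a printing cost of at most $\sigma$. Summation by parts and (5) give

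$$
\begin{aligned}
F(\mathcal A,\kappa)&\le C(\kappa)+\sigma+\sum_{i=\ell}^k(T_i-T_{i+1})\Big(1-\frac ik\Big)\\
&=C(\kappa)+\sigma+(1-\alpha)W-\frac1k\sum_{i=\ell+1}^kT_i\\
&\le(1-\alpha)W .
\end{aligned}
$$

**Step 5: The No case.** We show that every plan $(\mathcal A,K)$ costs at least $W$. By (6), we may assume $K>\gamma$.

If no layer is heavy, dedicated backups cost at least $(1-\eta)W=W-\sigma$. Capacity costs at least $C(\gamma)\ge\sigma$, so the total is at least $W$.

Otherwise, let $i$ be the smallest index of a heavy layer. There are two cases.

- If $K\le\kappa_i-\gamma$, then (P3) shows that at least $\gamma$ units go unmet with probability at least $\tau$. The expected stock-out cost is at least $v\gamma\tau\ge W$.
- If $K>\kappa_i-\gamma$, then $C(K)\ge T_i+\sigma$ by (5). Layers $\ell,\dots,i-1$ are not heavy, so their dedicated backups cost at least $(1-\eta)(W-T_i)\ge W-T_i-\sigma$. The total is again at least $W$.

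Hence ${\rm OPT}=W={\rm OPT}_0$.

Finally, at most $k^2$ suppliers fail together. No scenario needs capacity above $\kappa/\alpha$, while total demand is at least $n\kappa/k^2$. This also verifies the remark on small capacity in Section 4. $\square$

*Proof of Corollary 1.* Suppose an algorithm has constant ratio $\rho'<\rho(C)$. Choose $\alpha\in(0,a(C))$ with $\rho'(1-\alpha)<1$. Comparing the cost of its output with ${\rm OPT}_0$ then separates the cases of Theorem 2. Theorem 1 gives the matching upper bound.

If $\alpha\in(a(C),1)$, choose $\varepsilon$ with $(\rho(C)+\varepsilon)(1-\alpha)<1$ and apply the same comparison to Algorithm 1. $\square$

*Proof of Corollary 2.* Use the construction with $C(K)=K$ and $\alpha<1/e$. Create one job per supplier and one coordinate per scenario. Job $j$ has penalty $d_j$. Its load is $D_j$ in the scenarios where $j$ fails and zero in the others.

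Let $L(\mathcal A)$ be the largest load when $\mathcal A$ is accepted, and let $J(\mathcal A)=L(\mathcal A)+\sum_{j\notin\mathcal A}d_j$. In the Yes case, Step 4 gives $\min J\le(1-\alpha)W$. In the No case, every $\mathcal A$ satisfies

$$W\le F(\mathcal A,L(\mathcal A))\le(1+\sigma/\kappa)\,J(\mathcal A).$$

We may take $\alpha$ arbitrarily close to $1/e$, and then take $\sigma/\kappa$ arbitrarily small. $\square$

### A.5. Proofs from Section 5

*Proof of Theorem 3.* Fix a small rational $\delta\in(0,1]$. We try the plan without 3DP and every grid point of Lemma 2. It thus suffices to treat a given $K>0$ with $K^*\le K\le(1+\delta)K^*$. Our plan will buy capacity $K'=(1+\delta)^2K$.

Number the products so that $r_1\ge\dots\ge r_n$. Put $r_{n+1}=0$ and $\Delta_j=r_j-r_{j+1}\ge0$.

**Step 1: Cost in terms of prefix sums.** A *choice* for product $j$ is either a dedicated backup or an order $q\ge0$ with 3DP backup. For an order $q$, define

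$$
Y_j=(D_j-qs_j)^+,\qquad X_j=\min\{Y_j,K'\},
$$

$$
B_j=\mathbb E\big[c_jqs_j+h_j(qs_j-D_j)^++c_j^{\rm 3DP}Y_j+r_j(Y_j-K')^+\big].
$$

For a dedicated backup, set $Y_j=X_j=0$ and $B_j=d_j$. Let $Z_j=X_1+\dots+X_j$.

Allocating capacity is a fractional knapsack problem, so printing in index order is optimal (HGV, Proposition 6). With capacity $y\le K'$, the unmet demand among the first $j$ products is

$$
\Big(\sum_{i\le j}Y_i-y\Big)^+=\sum_{i\le j}(Y_i-K')^++(Z_j-y)^+ .
$$

This identity is trivial if no $Y_i$ with $i\le j$ exceeds $K'$. Otherwise it holds because $Z_j\ge K'\ge y$.

An unmet unit of product $j$ costs $r_j$ more than a printed unit. Summation by parts shows that the cost of the choices, excluding capacity, is

$$
\Phi(y)=\sum_jB_j+\sum_j\Delta_j\,\mathbb E(Z_j-y)^+ .
$$

**Step 2: Rounding quantities.** Place the products, in order, at the leaves of a binary tree of height $H=\lceil\log_2n\rceil$. Let $\lambda=1+\delta/(4H+2)$, so that $\lambda^{2H+1}\le e^{\delta/2}\le1+\delta$. Let $\lceil\cdot\rceil_G$ denote rounding up to the grid

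$$G=\{0\}\cup\{\lambda^i\delta K/n:\ i=0,1,\dots\}.$$

For every $y\ge0$ we have $\lceil y\rceil_G\le\lambda(y+\delta K/n)$. If $y$ is a sum of grid points, then $\lceil y\rceil_G\le\lambda y$.

Each node $u$ gets a block variable $S_u$ and a prefix variable $P_u$. Set $S_j=\lceil X_j\rceil_G$ at each leaf and $P_{\rm root}=0$. If $u$ has left child $u'$ and right child $u''$, set

$$
S_u=\lceil S_{u'}+S_{u''}\rceil_G,\qquad P_{u'}=P_u,\qquad P_{u''}=\lceil P_u+S_{u'}\rceil_G . \tag{7}
$$

Each $X_i$ with $i\le j$ enters $P_j+S_j$ exactly once, after at most $2H+1$ roundings. Therefore

$$
Z_j\le P_j+S_j\le(1+\delta)(Z_j+\delta K).
$$

Likewise, every variable in (7) is at most $(1+\delta)(nK'+\delta K)\le10nK$. Define

$$
\Psi=\sum_jB_j+\sum_j\Delta_j\,\mathbb E(P_j+S_j-K')^+ .
$$

Since $(1+\delta)(Z_j+\delta K)-K'=(1+\delta)(Z_j-K)$, all choices satisfy

$$
\Phi(K')\le\Psi\le(1+\delta)\,\Phi(K). \tag{8}
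$$

**Step 3: Finitely many orders suffice.** Let $Q_j$ consist of $0$ and all nonnegative numbers $(D-y)/s$, where $(D,s)$ is an outcome of $(D_j,s_j)$ with $s>0$, and $y\in(G\cap[0,K'])\cup\{K'\}$. This set has polynomial size.

Let $q_1<q_2$ be consecutive points of $Q_j$. The cost $B_j$ is affine on $[q_1,q_2]$. In every outcome, $S_j$ is constant on $[q_1,q_2)$ and no larger at $q_2$. Moving an interior order to the cheaper endpoint therefore increases neither $B_j$ nor $S_j$.

From the last point of $Q_j$ onward, $S_j$ does not depend on the order, and $B_j$ is affine and nonnegative, hence nondecreasing. Since $\Psi$ is monotone in each $B_j$ and each $S_j$, it has a minimizer that uses only orders in the sets $Q_j$.

**Step 4: Rounding probabilities.** Let $\nu=1+\delta/(4n)$, so that $\nu^{2n}\le1+\delta$. For a finitely supported measure, let ${\rm rd}$ move its atoms up to $G$ and then round each nonzero mass up to an integer power of $\nu$.

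We mimic (7) with measures. Let $\mathsf S_j={\rm rd}({\rm law}(X_j))$, and let $\mathsf P_{\rm root}$ be the unit mass at zero. With $*$ denoting convolution, set

$$
\mathsf S_u={\rm rd}(\mathsf S_{u'}*\mathsf S_{u''}),\qquad \mathsf P_{u'}=\mathsf P_u,\qquad \mathsf P_{u''}={\rm rd}(\mathsf P_u*\mathsf S_{u'}).
$$

The two summands in each sum in (7), and in $P_j+S_j$, depend on disjoint sets of suppliers. By mutual independence, the law of each sum is the convolution of their laws.

Let $n_u$ count the leaves below $u$, and let $m_u$ count the leaves to the left of those. Induction up the tree, and then down the tree, gives the atomwise bounds

$$
{\rm law}(S_u)\le\mathsf S_u\le\nu^{2n_u-1}\,{\rm law}(S_u),\qquad {\rm law}(P_u)\le\mathsf P_u\le\nu^{2m_u}\,{\rm law}(P_u).
$$

Consequently, the objective

$$
\widetilde\Psi=\sum_j\Big[B_j+\Delta_j\int(y-K')^+\,d(\mathsf P_j*\mathsf S_j)(y)\Big] \tag{9}
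$$

satisfies $\Psi\le\widetilde\Psi\le(1+\delta)\Psi$.

**Step 5: Dynamic programming.** All these measures are supported on $G\cap[0,10nK]$, which has $O(\log^2n)$ points for fixed $\delta$. Each nonzero mass is at most $2$. It is at least the product of the suppliers' smallest positive outcome probabilities, which is at least $2^{-|I|}$.

Call a measure on this support a *state* if its nonzero masses are powers of $\nu$ in $[2^{-|I|},2]$. There are $O(n|I|)$ possible masses, and hence $|I|^{O(\log^2n)}$ states.

Let $V_u(\mathsf P,\mathsf S)$ be the least total of the terms of (9) at the leaves below $u$, given $\mathsf P_u=\mathsf P$ and subject to $\mathsf S_u=\mathsf S$. At a leaf, compute it by enumerating the choices from Step 3. At an internal node,

$$
V_u(\mathsf P,\mathsf S)=\min_{{\rm rd}(\mathsf S'*\mathsf S'')=\mathsf S}\Big\{V_{u'}(\mathsf P,\mathsf S')+V_{u''}\big({\rm rd}(\mathsf P*\mathsf S'),\mathsf S''\big)\Big\}.
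$$

Infeasible entries, and transitions that leave the state space, have value $+\infty$. No actual vector of choices is lost, since all its measures are states. Minimizing $V_{\rm root}(\mathsf P_{\rm root},\cdot)$ and backtracking therefore minimizes $\widetilde\Psi$ over the choices from Step 3. All numbers have polynomial bit length, so the time is $|I|^{O(\log^2n)}$.

By (8) and Steps 3 and 4, the resulting choices satisfy

$$
\Phi(K')\le\widetilde\Psi\le(1+\delta)^2\min_{\rm choices}\Phi(K)\le(1+\delta)^2\big({\rm OPT}-C(K^*)\big).
$$

Lemma 2(i) gives $C(K')\le(1+M\delta)^3C(K^*)$. Hence $C(K')+\widetilde\Psi$ bounds the plan's cost from above and is at most $(1+O(\delta))\,{\rm OPT}$. Comparing grid points by this bound, and taking $\delta$ small enough, completes the proof. $\square$
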